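# Stable super-resolution of wavelet expansions from consecutive Fourier samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** To recover every wavelet coefficient up to level $J$, generalized sampling needs Fourier samples up to a frequency of order $2^J$. We show that locally sparse expansions can be recovered stably from much lower frequencies. The results concern wavelets generated by a bounded, compactly supported orthonormal scaling function, and sampling grids whose spacing is the reciprocal of an integer.

Let the coefficients below level $l$ be arbitrary, and suppose that at most $r$ active finer wavelets overlap each dyadic cube of side $2^{-l}$. If the bandwidth $M$ satisfies $Cr2^l\le M\le 2^J$, then in every dimension a consistent reconstruction amplifies noise by at most $(C2^J/M)^{Cr}$. The bound does not involve the total number of active wavelets, and the exponent is optimal up to a constant factor.

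On the unit interval at the Nyquist rate, and in a real-arithmetic model, we give two algorithms. The first attains this noise bound in time polynomial in $2^J$ for fixed $r$. The second allows any $r$ and recovers the signal from exact samples in time polynomial in $M$, provided that $M\ge C2^l(rJ)^3$.

**Keywords:** Generalized sampling, Wavelets, Super-resolution, Finite rate of innovation, Chebyshev polynomials

## 1 Introduction

A basic result of generalized sampling [1] is that Fourier samples and wavelet coefficients can be exchanged at a linear rate. The samples up to frequency $M$ stably determine every wavelet expansion with levels below $J$ once $M\ge C2^J$ [3, 4]. Below a critical value of $M/2^J$, the reconstruction becomes exponentially ill-conditioned in $M$ [4].

For point sources the situation is better. Donoho [12] showed that a measure on a fine grid can be recovered from low frequencies if no short interval contains too many sources. The price is a power of the super-resolution factor, which is the ratio between the resolution sought and the resolution of the samples. The exponent depends only on the local number of sources.

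In this paper we ask whether wavelet expansions can be super-resolved in the same sense. The active wavelets may lie on many levels and overlap in any way.

### 1.1 Existing approaches

Poon [15] proved that consistent $\ell^1$ minimization recovers the first $N$ coefficients of a sufficiently smooth wavelet basis from $O(N)$ consecutive Fourier samples. She presented this as a parallel to finite rates of innovation [17] and super-resolution [8]. The parallel is incomplete, since the first $N$ wavelets are no finer than the resolution of the samples.

Infinite-dimensional compressed sensing [2] uses sparsity to reduce the number of samples, but draws them from a band that reaches the finest level. Chen, Cheng and Sun [9] apply Prony's method level by level on a specially designed set of frequencies. A related decoupling appears in [6]. These methods do not address data restricted to a low-frequency band.

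### 1.2 Main results and overview

Theorem 2.2 is an extrapolation inequality for locally sparse wavelet expansions. Corollary 2.3 derives a consistent and stable reconstruction from it, and gives a lower bound for all methods. Theorems 2.4 and 2.5 provide the two one-dimensional algorithms.

Section 3 contains the main tool, a polynomial filter that nearly annihilates a sparse expansion whenever its first moments are small. The theorems are proved in Sections 4 and 5.

### 1.3 Super-resolution and related works

The noise amplification for point sources is studied in [12, 11, 5], and Theorem 2.2(i) is an analogue of Turán's inequality for exponential sums [16]. Prony's method also covers splines and translates of a single function [14]. In these cases the data reduce to a short exponential sum. We know of no such reduction for Daubechies wavelets on several levels.

The idea of an annihilating filter comes from [17]. Our construction uses Chebyshev's alternation theorem and Hermite's interpolation formula. Lemma 3.1 is close to the known local linear independence of scaling functions [13]. The first algorithm is an iterative projection in the sense of [7], and the second follows the solve–estimate–refine pattern of adaptive finite elements.

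### 1.4 Notation

The sampling density $\epsilon$ satisfies $1/\epsilon\in\mathbb N$. Functions supported in a cube of side $1/\epsilon$ are regarded as functions on $\mathbb T^d$, where $\mathbb T=\mathbb R/\epsilon^{-1}\mathbb Z$. The norm $\|\cdot\|$ is that of $L^2(\mathbb T^d)$. The operator $P_M$ projects orthogonally onto the frequencies $\xi\in\epsilon\mathbb Z^d$ with $|\xi|_\infty\le M$.

Constants $C,c>0$ depend only on the wavelet basis and on $d$, and may change from line to line.

## 2 A stable and consistent scheme for locally sparse expansions

### 2.1 The wavelet reconstruction space

Let $\phi$ be a bounded orthonormal scaling function with support $[0,a]$, and put
$$E=\operatorname{span}\{\phi(\cdot+i)|_{[0,1]}:0\le i<a\}.$$
An *atom of level $j$* is an element of $E$ rescaled to a dyadic interval of length $2^{-j}$ and extended by zero. In dimension $d$ it is a tensor product of such functions on a dyadic cube. By the refinement equation, the restriction of an atom to a smaller dyadic cube is an atom.

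We allow the usual orthonormal systems generated by $\phi$: periodized wavelets, the boundary-corrected wavelets of [10], the zero-boundary system of [15], and their separable versions for $d>1$. In each of them, a basis function of level $j$ is a sum of a bounded number of atoms of level $j+1$.

**Definition 2.1.** Let $r\ge1$. The class $\Sigma_J(l,r)$ consists of the wavelet expansions with levels below $J$ such that each dyadic cube of side $2^{-l}$ is overlapped by at most $r$ basis functions of level at least $l$ with nonzero coefficient.

We write $\mathrm{SRF}=\max\{1,2^J/M\}$ for the super-resolution factor.

### 2.2 Main results

**Theorem 2.2.** *There are constants $C_0,C$ such that, if $M\ge C_0r2^l$ and $f\in\Sigma_J(l,r)$, then*

*(i)* $\|P_Kf\|\le (CK/M)^{Cr}\|P_Mf\|$ *for every $K\ge M$;*

*(ii)* $\|f\|\le (C\,\mathrm{SRF})^{Cr}\|P_Mf\|$.

Given data $y$ in the range of $P_M$, let $g$ minimize $\|P_Mg-y\|$ over $\Sigma_J(l,r)$, and set
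$$\mathcal R(y)=g+(y-P_Mg).$$
This reconstruction is consistent, since $P_M\mathcal R(y)=y$.

**Corollary 2.3.** *Let $M\ge 2C_0r2^l$. For every $f\in L^2(\mathbb T^d)$ and all data with $\|y-P_Mf\|\le\eta$,*
$$\|f-\mathcal R(y)\|\le (C\,\mathrm{SRF})^{Cr}\big(\operatorname{dist}(f,\Sigma_J(l,r))+\eta\big).$$
*If also $M\le 2^J$, every reconstruction method has worst-case error at least $c(\mathrm{SRF}/4\pi)^r\eta$ on $\Sigma_J(l,r)$.*

For the algorithms we use a real-arithmetic model. Arithmetic operations, comparisons, elementary functions and the integrals $\int_0^1u(x)x^je^{\lambda x}\,dx$, with $u\in E$ and $\lambda\in\mathbb C$, have unit cost. The output is a sum of atoms.

**Theorem 2.4.** *Let $d=\epsilon=1$ and $Cr2^l\le M\le2^J$. Suppose that $f\in\Sigma_J(l,r)$, $\|f\|\le1$ and $\|y-P_Mf\|\le\eta$, with $\eta\in(0,1)$ known. Then one can compute $g$ with $\|f-g\|\le(C\,\mathrm{SRF})^{Cr}\eta$ in $2^{Cr^2J}\log(2/\eta)$ operations.*

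**Theorem 2.5.** *Let $d=\epsilon=1$, $0\le l<J$ and $M\ge C2^l(rJ)^3$. Every $f\in\Sigma_J(l,r)$ can be computed exactly from $P_Mf$ in $M^C$ operations.*

### 2.3 Discussion

For fixed $r$ and $2^l\asymp M$, the class contains signals with about $M^d$ active wavelets beyond the resolution of the samples. For a fixed SRF, their stability constant stays bounded as $M\to\infty$. The number of possible supports is exponential in $M^d$, so Theorem 2.4 cannot be obtained by enumerating them.

The opposite case is $l=0$. Theorem 2.5 then recovers any sum of $r$ wavelets from its $O((rJ)^3)$ lowest Fourier coefficients in time polynomial in $rJ$, although the ambient dimension is $2^J$.

Consistent $\ell^1$ minimization does not super-resolve in this sense. For fixed $M$, the samples of a single wavelet tend to zero as its level increases. They can therefore eventually be matched by coarse coefficients of smaller $\ell^1$ norm.

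## 3 Preliminary results

In this section $d=1$.

### 3.1 Two properties of atoms

**Lemma 3.1.** *There is $\beta\ge1$ such that, for every atom $g$ on $Q$ and every interval $I\subset Q$,*
$$\|g\|_{L^\infty(I)}\ge c(|I|/|Q|)^\beta\|g\|_{L^\infty(Q)}.\tag{3.1}$$

*Proof.* It suffices to show that the maps $u\mapsto u((\cdot+b)/2)$, $b\in\{0,1\}$, are bijections of $E$. One then iterates down to a dyadic subinterval of $I$ of length at least $|I|/4$.

Write $\phi=\sum_{j=0}^ah_j\phi(2\cdot-j)$ with $h_0h_a\ne0$, and let $h(z)=\sum h_jz^j$. Orthonormality gives $h(z)h^*(z)+h(-z)h^*(-z)=4$, where $h^*(z)=\sum\bar h_jz^{-j}$. Thus $h(z)$ and $h(-z)$ are coprime.

On the generators of $E$, the map acts by the matrix $(h_{b+2i-i'})_{0\le i,i'<a}$. Let $(c_i)$ be a left null vector and put $F(z)=h(z)\sum c_iz^{2(a-1-i)}$. The coefficients of $F$ of orders $a-1+b,\dots,2a-2+b$ vanish. Hence $F=F_1+z^{2a-1+b}F_2$, with $\deg F_1\le a-2+b$ and $\deg F_2<a$.

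The polynomial $F(z)h(-z)$ is even. The two summands contribute disjoint powers to it, so each contribution is even. By coprimality, $h$ divides $F_1$ and $F_2$, and both must vanish. The matrix is therefore invertible, so the map is onto and hence bijective. □

**Lemma 3.2.** *There is an integer $m_0$ such that, for $g,Q,I$ as above, some polynomial $p$ of degree at most $m_0$ satisfies $\sup_I|p|\le1$ and*
$$\Big|\int_Igp\Big|\ge c|I|(|I|/|Q|)^\beta\|g\|_{L^\infty(Q)}.$$

*Proof.* Let $\mathcal K$ be the cone of functions $u(sx)$ and $u(1-sx)$ on $[0,1]$, where $u\in E$ and $1/2\le s\le1$. By (3.1), its $L^1$ unit sphere is compact, and the $L^1$ and $L^\infty$ norms are comparable on it. Write $\mu_j(u)=\int_0^1ux^j$. We claim that, for some $m_0$,
$$\max_{j\le m_0}|\mu_j(g_1)+(-1)^j\tau^{j+1}\mu_j(g_2)|\ge c\|g_1\|_1\qquad(g_1,g_2\in\mathcal K,\ 0\le\tau\le1).\tag{3.2}$$

Otherwise there is a sequence with $\|g_1\|_1=1$ along which each of these expressions tends to zero. Write $g_2=b\gamma$ with $b\ge0$ and $\|\gamma\|_1=1$. Pass to limits $g_1\to G_1$, $\gamma\to G_2$ and $\tau\to\tau_0$. Choose $j_0$ with $\mu_{j_0}(G_2)\ne0$. Then $b\tau^{j_0+1}$ is bounded.

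If $\tau_0>0$, we obtain a function on $[-\tau_0,1]$ that equals $G_1$ on $[0,1]$ and has no nonzero moment. If $\tau_0=0$, then $\mu_j(G_1)=0$ for all $j>j_0$. Both conclusions contradict $G_1\ne0$.

Now split $I$ at a coarsest dyadic point $x_*$ of its closure. Each nonempty part lies in a dyadic subinterval of $Q$ with endpoint $x_*$ and less than twice its length. After rescaling, $g$ on each part belongs to $\mathcal K$. Apply (3.2), with $g_1$ corresponding to the longer part, and then (3.1). □

### 3.2 An approximate annihilating filter

For $n\in\mathbb N$ and $H\in\mathbb R$, define
$$G(x)=(1-x^2)^{2n},\qquad A^Hf=\Big(\int_{-1}^1f(x)e^{Hx}G(x)x^j\,dx\Big)_{0\le j<n}.$$
Uniformity in $H$ is needed only in Section 5.

**Proposition 3.3.** *There is an integer $C_1\ge10$ with the following property. Let $f$ be a sum of at most $N$ atoms supported in $[-1,1]$, let $n=C_1N$, and let $H\in\mathbb R$. Then some monic polynomial $\Pi$ of degree $n$, with all zeros in $[-1,1]$, satisfies*
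$$\|fe^{Hx}G\,\Pi\|_{L^\infty[-1,1]}\le C^n|A^Hf|.$$

We take $\Pi$ to be a power of a weighted Chebyshev polynomial. If the moments are too small, its alternation points must gather in tight clusters. We then show that such clusters cannot hold all of them.

*Proof.* Assume $f\ne0$. Fix
$$\Lambda=1+e^{36},\qquad\theta=1/100,\qquad\alpha=\theta/(8\Lambda).$$
A large integer $k$ and then an integer $q$ will be chosen at the end, and $n=kq$. The constants below do not depend on $k$, $q$ or $H$.

**Step 1: a partition.** Take the intervals of the atoms, together with $[-1,0]$ and $[0,1]$. For each disjoint pair in the same unit interval, add the smallest dyadic interval containing both, and its two halves. This gives $O(N)$ intervals. The maximal members strictly inside a member $Q$ are either none, one interval $Q'$, or the two halves. Hence $[-1,1]$ is partitioned into $O(N)$ sets $Q$ or $Q\setminus Q'$, on each of which $f$ agrees with an atom $g$ on $Q$.

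Suppose $|Q'|>\alpha\operatorname{dist}(Q',\partial Q)$. Let $Q''\subset Q$ be the smallest dyadic interval containing $Q'$ and the nearest endpoint of $Q$. Then $Q''\setminus Q'$ is a union of $O(1)$ dyadic intervals. We may therefore use $O(N)$ *regions* of three kinds:

- a dyadic interval $P=Q$;
- an interval $P=Q\setminus Q''$, where $Q''$ shares an endpoint with $Q$;
- a dyadic interval $P=Q$ with a closed *hole* $O$ removed, where $|O|\le\alpha\operatorname{dist}(O,\partial P)$.

The intervals $P$ of two regions have disjoint interiors unless one lies in the hole of the other. The one or two open intervals forming a region are its *pieces*.

For $x$ inside $P$, let $\rho(x)=\operatorname{dist}(x,\partial P)$. There is a dyadic interval $Q_x\subset Q$ with
$$(x-\rho(x),x+\rho(x))\subset Q_x,\qquad |Q_x|\le8\rho(x).\tag{3.3}$$
This is immediate near an endpoint of $Q$. In the remaining case, rescale so that $P=(s,1)$ with $s=2^{-j}$. Take $Q_x$ starting at $s$ if $2\rho(x)\le s$, and at $0$ otherwise.

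**Step 2: the polynomial.** On $P$, let $\omega^{1/\beta}$ be the least concave function that majorizes $|g|^{1/\beta}$ almost everywhere. Let $b$ be the endpoint nearest to $x$. Applying (3.3) at points further from $b$, and then (3.1), gives
$$|g(y)|^{1/\beta}\le C\big(1+|y-b|/\rho(x)\big)\|g\|_{L^\infty(Q_x)}^{1/\beta}\qquad\text{for a.e. }y\in P.$$
The right side is affine in $y$, so
$$\omega(x)\le C\|g\|_{L^\infty(Q_x)}.\tag{3.4}$$

Use this weight on the pieces of the region, and take upper limits at their endpoints. We obtain an upper semicontinuous $\omega\ge|f|$ on $[-1,1]$.

Let $X$ be a real monic polynomial of degree $q$ that minimizes $\sup\omega^{1/k}|S|$, where
$$S=e^{Hx/k}(1-x^2)^{2q}X.$$
Put $\Pi=X^k$, $T=S^k=e^{Hx}G\Pi$ and $\mu=\sup\omega|T|>0$.

There are $q+1$ points in $(-1,1)$ at which $\omega|T|=\mu$ and $X$ alternates in sign. Otherwise a polynomial of lower degree would have the sign of $X$ on the compact extremal set, and subtracting a small multiple of it would reduce the norm. Fix these *alternation points*. The $q$ zeros of $X$ are simple and interlace them. The function $S$ has $5q$ zeros counted with multiplicity, all real.

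We assume that $\mu>C_*^n|A^Hf|$ for a sufficiently large constant $C_*$, and seek a contradiction.

**Step 3: the alternation points in a piece are close together.** Suppose that a piece contains $m+1\ge2$ alternation points. Let $I=[e,e']$ be their convex hull, $\delta=|I|$, and $x_0$ its midpoint. Put $\Omega=\omega(x_0)$. By concavity, $\omega\le2^\beta\Omega$ on $I$. We prove that
$$\delta\le C(km)^{-1/(4\beta)}\rho(x_0).\tag{3.5}$$

Let $y_0$ be the zero in the longest gap between consecutive alternation points of $I$. Let $e_*$ be the endpoint of this gap further from $y_0$, and put $\ell=|e_*-y_0|\ge\delta/(2m)$. The function
$$v(x)=\mu^{-1/k}\omega(x)^{1/k}|S(x)|/|x-y_0|$$
is log-concave on the gap. It is at most $1/|x-y_0|$ everywhere, with equality at both ends of the gap.

If $x$ lies in the gap and $|x-y_0|\le\ell/2$, then
$$v(x)\le v((x+e_*)/2)^2/v(e_*)\le16/\ell.$$
In particular, both ends of the gap are at distance at least $\ell/16$ from $y_0$. With $T_1=T/(x-y_0)$, it follows that
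$$\omega(x)|T_1(x)|\le\mu v(x)\le\frac{16\mu}{\max\{\ell,|x-y_0|\}}\qquad(|x|\le1).\tag{3.6}$$

Take $p$ from Lemma 3.2, applied to $I\subset Q_{x_0}$. By (3.4),
$$\Big|\int_Ifp\Big|\ge c\delta\Omega(\delta/\rho(x_0))^\beta.\tag{3.7}$$
Let $\mathcal C$ be the oriented boundary of the strip $e<\operatorname{Re}z<e'$, and define
$$Y(x)=\frac{T_1(x)}{2\pi i}\int_{\mathcal C}\frac{p(z)}{T_1(z)(z-x)}\,dz.$$
By the residue theorem, $p\mathbf 1_I-Y$ equals $T_1$ times the sum of the principal parts of $p/T_1$ at its poles in $I$. Thus
$$p\mathbf 1_I=Y+e^{Hx}G\tilde p,\qquad\deg\tilde p<n.\tag{3.8}$$

All zeros of $T$ are real, $km$ of them lie in $I$, and $|e^{Hz}|$ is constant on vertical lines. For $z\in\mathcal C$ with $\operatorname{Im}z=y$, and for large $k$, we therefore have
$$|p(z)/T(z)|\le C(\Omega/\mu)(1+y^2/\delta^2)^{-km/4}.\tag{3.9}$$
We also have
$$\int_{\mathbb R}\frac{|z-y_0|\,dx}{\max\{\ell,|x-y_0|\}\,|z-x|}\le C\big(1+\log m+\big|\log(|y|/\delta)\big|\big).$$
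To see this, use $|z-y_0|\le|z-x|+|x-y_0|$ where $|x-y_0|\le2(\delta+|y|)$. Elsewhere the integrand is at most $2(\delta+|y|)/|x-y_0|^2$. Combining this bound with (3.6) and (3.9) gives
$$\int_{-1}^1\omega|Y|\le C\delta\Omega(km)^{-1/2}\log(km)\le C\delta\Omega(km)^{-1/4}.$$

On $[2,3]$ we have $\tilde p=-e^{-Hx}Y/G$, so (3.9) gives $|\tilde p|\le C^n\delta\Omega/\mu$ there. The coefficients of $\tilde p$ obey a bound of the same form. For large $C_*$, therefore,
$$\Big|\int fe^{Hx}G\tilde p\Big|\le C^n\delta\Omega|A^Hf|/\mu\le\delta\Omega/n.$$
Since $km\le n$, inserting these estimates and (3.7) into (3.8) proves (3.5).

**Step 4: a cluster forces a sharp peak.** For each region, let $m+1$ be the largest number of alternation points in one of its pieces. Consider only regions with $m\ge1$. Their pieces together contain at most $2(m+2)\le6m$ zeros of $S$.

Let $e$ be the first alternation point of the chosen piece and put $\rho=\rho(e)$. By (3.5), at least $m$ zeros lie within $\tau\rho$ of $e$, where $\tau=C(km)^{-1/(4\beta)}$. Take $k\ge\beta$ so large that $\sqrt\tau\le2\alpha$.

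If the region has a hole at distance less than $\sqrt\tau\rho$ from $e$, set $R=\rho/2$. In that case $|O|\le2\alpha\rho$. Otherwise set $R=\sqrt\tau\rho$. Let $B=(e-R,e+R)$, and let $n_B$ be the number of zeros of $S$ in $B$. The $m$ clustered zeros, and the hole if it meets $B$, lie within $\theta R/\Lambda$ of $e$. They account for at least $n_B/6$ zeros.

Summing over zeros of $S$, define
$$U(x)=\frac{Hx}{k}+\sum_{y\notin B}\log|x-y|,\qquad\kappa=\sum_{y\notin B}\frac{R^2}{(e-y)^2}\le5q.$$
Then
$$\frac{4\kappa}{9R^2}\le-U''(x)\le\frac{4\kappa}{R^2}\qquad(|x-e|\le R/2).\tag{3.10}$$

Concavity of $\omega^{1/\beta}$ gives $|S(x)|\le2|S(e)|$ on $B\setminus O$. Next, average $\log(|x-y|/|e-y|)$ over $x\in e\pm[s,2s]$. The average is at least $-4$ for every $y\ne e$, as one sees by treating $|e-y|\ge4s$ and $|e-y|<4s$ separately. It is at least $36$ if $|e-y|\le s/\Lambda$.

First take $s=\theta R$ and sum over the zeros in $B$. The sum of the averages is at least $2n_B$. On each side of $e$ there is consequently a point within $2s$ at which $U\le U(e)-n_B$. Thus $U$ has a critical point within $2\theta R$ of $e$, and (3.10) gives
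$$n_B\le32\theta^2\kappa.\tag{3.11}$$

Now take $s=\Lambda\tau\rho\le\Lambda\sqrt\tau R$, on the side away from the hole. Zeros in the hole contribute nonnegative terms, so the sum is at least $36m-24m$. Hence $U$ drops by at least $m$ within distance $2s$ of $e$. In that range $|U'|\le2\kappa/R$, and so $m\le4\Lambda\sqrt\tau\,\kappa$. For large $k$ this implies $\kappa\ge1$. Substituting the value of $\tau$ also gives
$$m\le Ck^{-\gamma}\kappa^{1-\gamma},\qquad\gamma=1/(8\beta+1).\tag{3.12}$$

**Step 5: sharp peaks are rare.** Consider two regions with $\kappa\in[t,2t)$. We claim that more than $t/40$ zeros lie between the centres of their intervals $B_1$ and $B_2$.

Otherwise, by (3.11), the convex hull of $B_1\cup B_2$ contains at most $t/20$ zeros. Define $U_0$ like $U$, using only the zeros outside this hull. On the middle half of $B_i$,
$$|U_i'-U_0'|\le\frac{t}{10R_i},\qquad 0\le U_0''-U_i''\le\frac{t}{5R_i^2}.$$
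At the two ends of that middle half, $U_i'$ has opposite signs and modulus at least $t/(9R_i)$. Thus $U_0$ has a critical point in each middle half.

Since $U_0$ is strictly concave on the hull, these critical points coincide. At this point,
$$\frac{11t}{45R_i^2}\le-U_0''\le\frac{8t}{R_i^2}\qquad(i=1,2),$$
so $1/6<R_1/R_2<6$. However, $B_1$ and $B_2$ can meet only if one region lies in the hole of the other. If $B_1\subset O_2$, then $B_2$ meets its hole, and $R_1\le|O_2|\le4\alpha R_2$. This contradiction proves the claim.

It follows that at most $Cq/t$ regions have $\kappa\in[t,2t)$. Summing (3.12) over $t=1,2,4,\dots$ gives $\sum m\le Ck^{-\gamma}q$. There are $O(N)$ pieces and endpoints of pieces, so
$$q+1\le CN+2\sum m\le CN+Ck^{-\gamma}q.$$
Choose $k$ with $Ck^{-\gamma}\le1/2$, and then let $q$ be a sufficiently large fixed multiple of $N$. This is the required contradiction. □

Call $\varphi$ *$\sigma$-smooth* if it has $n$ continuous derivatives and $|\varphi^{(j)}|\le(n/\sigma)^j$ for $0\le j\le n$. Taking a product of two such functions, or changing $\sigma$ by a bounded factor, costs a factor $C^n$. Cutoffs of this kind are obtained by convolution with $n+1$ normalized boxes whose total width is comparable to $\sigma$.

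**Corollary 3.4.** *In the setting of Proposition 3.3, every $1$-smooth $\varphi$ supported in $[-3/4,3/4]$ satisfies*
$$\Big|\int fe^{Hx}\varphi\Big|\le C^n|A^Hf|.$$

*Proof.* Cauchy's estimates for $1/G$ give $|(\varphi/G)^{(j)}|\le C^nn^j$ for $j\le n$. Since $n^j/j!\le e^n$, all divided differences of $\varphi/G$ of order at most $n$ are bounded by $C^n$.

Newton interpolation at the zeros of $\Pi$ gives $\varphi/G=p+\Pi w$, where $\deg p<n$, and both $w$ and the coefficients of $p$ are bounded by $C^n$. Integrate against $fe^{Hx}G$. □

## 4 Proofs of Theorem 2.2, Corollary 2.3 and Theorem 2.4

Let $\mathcal A(l,r)$ consist of the functions that, on each dyadic cube of side $2^{-l}$, are sums of at most $r$ atoms supported in that cube. The coarse part of a wavelet expansion contributes at most $(\dim E)^d$ atoms per cube. Hence $\Sigma_J(l,r)\subset\mathcal A(l,Cr)$, and it suffices to work with $\mathcal A(l,r)$.

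*Proof of Theorem 2.2.* These classes increase with $l$, so we may assume that $M<2C_0r2^l$. Dilation by $2^l$ reduces the problem to $l=0$, on a torus of integer period.

Take $N=2^dr$ and $n=C_1N$. Choose $\chi$ supported in $[-3/4,3/4]$, with $\sum_i\chi(\cdot-i)=1$ and with $C^{-n}\chi$ being $1$-smooth. Give the Sobolev space $H^{n+1}(-1,1)$ the squared norm $\sum_{j\le n+1}n^{-2j}\|u^{(j)}\|_2^2$. Let $Df$ be the functional $u\mapsto\int f\chi u$ on this space. Corollary 3.4 and the Sobolev embedding give
$$\|Df\|\le C^n|A^0f|$$
for every sum of at most $N$ one-dimensional atoms.

This inequality tensorizes. Applying any linear functional in all but one variable to a sum of $N$ tensor atoms leaves a sum of at most $N$ atoms in the remaining variable. Expanding in orthonormal bases, we can therefore replace $D$ by $A^0$ one variable at a time:
$$\|D^{\otimes d}f\|\le C^n|(A^0)^{\otimes d}f|.\tag{4.1}$$

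Let $i$ range over the integer points of the torus, and define
$$\mathbf Af=\big((A^0)^{\otimes d}f(\cdot+i)\big)_i,\qquad\|f\|_{-s}^2=\sum_\xi|\hat f(\xi)|^2\prod_{j=1}^d(1+|\xi_j|/n)^{-2s},$$
where $\hat f(\xi)$ are the orthonormal Fourier coefficients. Then
$$\|f\|_{-(n+1)}\le C^n\|\mathbf Af\|\quad(f\in\mathcal A(0,r)),\qquad\|\mathbf Au\|\le C^n\|u\|_{-2n}\quad(u\in L^2).\tag{4.2}$$
The first inequality follows by duality from (4.1), the partition of unity and Cauchy–Schwarz. For the second, the functions $Gx^j\mathbf 1_{[-1,1]}$ have weak derivatives of each order $s\le2n$ bounded by $C^nn^s$, and their translates have bounded overlap.

Using both inequalities,
$$\|\mathbf A(I-P_M)f\|\le C^n(M/n)^{1-n}\|f\|_{-(n+1)}\le C^n(M/n)^{-n/2}\|\mathbf Af\|.$$
For sufficiently large $C_0$, this yields
$$\|\mathbf A(I-P_M)f\|\le\tfrac18\|\mathbf Af\|.\tag{4.3}$$
Consequently $\|\mathbf Af\|\le C^n\|P_Mf\|$. Since $n\asymp r\asymp M$, part (i) follows from
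$$\|P_Kf\|\le(1+K/n)^{d(n+1)}\|f\|_{-(n+1)}\le(CK/M)^{Cr}\|\mathbf Af\|.\tag{4.4}$$

For (ii), return to the original scale. On each cube of side $2^{-J}$, the function $f$ belongs to a rescaled copy of the finite-dimensional space $E^{\otimes d}$. A translation by at most $c2^{-J}$ in any coordinate therefore changes $f$ by at most $\|f\|/(2\sqrt d)$. Average the square of this estimate over the translation and use Parseval's identity. This gives $\|(I-P_K)f\|\le\|f\|/2$ for $K\ge C2^J$. Now apply (i). □

*Proof of Corollary 2.3.* Let $g_*$ be a best approximation of $f$ from $\Sigma_J(l,r)$. By minimality, $\|y-P_Mg\|\le\|f-g_*\|+\eta$. Thus $\|P_M(g-g_*)\|\le2(\|f-g_*\|+\eta)$. The upper bound follows from Theorem 2.2, applied to $g-g_*\in\Sigma_J(l,2r)$.

For the lower bound, take $r$ consecutive translates in the first coordinate of an unmodified wavelet $w$ of level $J-1$. These exist because $2^J\ge2C_0r$. Combine them with coefficients $(-1)^i\binom{r-1}{i}$ to form $u$. Then $\|u\|\ge1$, and
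$$|\hat u(\xi)|=|2\sin(\pi\xi_12^{1-J})|^{r-1}|\hat w(\xi)|.$$
Since $w$ has mean zero, $\|P_Mw\|\le C/\mathrm{SRF}$. Hence $\|P_Mu\|\le C(4\pi/\mathrm{SRF})^r\|u\|$. Scale $u$ so that $\|P_Mu\|=\eta$. Both $u$ and $-u$ are compatible with the data $y=0$, so every method errs by at least $\|u\|$ on one of them. □

*Proof of Theorem 2.4.* Rescale as above, so that the circle has $L\le2^J$ unit intervals. Construct $\mathbf A$ for $2r$ atoms per interval and normalize it so that $\|\mathbf A\|\le1$. Consider members of $\mathcal A(0,r)$ whose atoms have original level at most $J$. A difference $u$ of two of them satisfies (4.3). By (4.4), it also satisfies $\|u\|\le\Gamma\|\mathbf Au\|$ with $\Gamma=(C\,\mathrm{SRF})^{Cr}$.

Start with $g=0$ and $b=1$, and maintain $\|\mathbf A(f-g)\|\le b$. While $b\ge16\eta$, form $z=\mathbf A(g+y-P_Mg)$. By (4.3),
$$\|z-\mathbf Af\|\le b/8+\eta\le3b/16.$$

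On each unit interval, enumerate the choices of $r$ dyadic subintervals of original level at most $J$. In each resulting space of atoms, take a net of mesh $b/(8\sqrt L)$ for the functions within $\Gamma b$ of $g$. This gives a list of at most $2^{Cr^2J}$ candidates per interval. Some selection from these lists is within $b/8$ of $f$.

Choose the selection $g'$ minimizing $\|\mathbf Ag'-z\|^2$. This is a sum of terms that each involve two consecutive intervals. Dynamic programming around the circle finds the minimum in time polynomial in $L$ and the list size. We obtain
$$\|\mathbf A(f-g')\|\le b/8+2\|z-\mathbf Af\|\le b/2.$$
Replace $(g,b)$ by $(g',b/2)$. After $O(\log(2/\eta))$ steps, $\|f-g\|\le16\Gamma\eta$. □

## 5 Proof of Theorem 2.5

We now avoid enumerating local supports. The algorithm maintains a tree of dyadic intervals and a trigonometric polynomial $W$ adapted to it. The samples give access to $fW$ at the resolution of the tree, and a local test then finds a place where the tree must grow.

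Let $f\in\mathcal A(l,r)$ have atoms of level at most $J$. Call the endpoints of these atoms *breakpoints*.

### 5.1 The tree and its measurements

The tree $\mathcal T$ is closed under ancestors, and initially consists of all dyadic intervals of level at most $l$. We maintain the following invariant.

**(I)** Every $Q\in\mathcal T$ of level greater than $l$ has level at most $J$ and lies within $32|Q|$ of a breakpoint.

Under (I), each interval of level $l$ contains at most $t=CrJ$ members of $\mathcal T$, where $t$ is an integer. For a large integer $Z$, fixed at the end, set
$$n=128C_1(r+J),\qquad\varrho=\frac1{Zt},\qquad L=\frac{Zn}{\varrho}.$$
Until $Z$ is fixed, constants do not depend on it. Define
$$h(x)=\min_{Q\in\mathcal T}\Delta_Q(x),\qquad\Delta_Q(x)=|Q|+\operatorname{dist}(x,Q).$$

The *cells* are the maximal dyadic intervals $I$ with $|I|\le\varrho\min_Ih$. Since $h$ is $1$-Lipschitz, $|I|\asymp\varrho h$ on $I$. For large $Z$, cells within $100|I|$ of $I$ have length between $|I|/2$ and $2|I|$. The number of cells is at most $C\varrho^{-1}\int h^{-1}\le C|\mathcal T|J/\varrho$, which is at most $ZC^n$. Let $\mathcal V$ be the space of functions that are a single atom on each cell.

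For $Q\in\mathcal T$ with centre $x_Q$, write $\xi=\pi(x-x_Q)$ and define
$$F_Q(x)=\sin^2\xi+|Q|^2\cos^2\xi,\qquad e^{i\vartheta_Q(x)}=\frac{|Q|\cos\xi+i\sin\xi}{|Q|\cos\xi-i\sin\xi},\qquad W=\prod_{Q\in\mathcal T}F_Q^L.$$
For $|j|\le L$, the function $We^{ij\vartheta_Q}$ is a trigonometric polynomial of degree at most
$$L|\mathcal T|\le CZ^22^l(rJ)^3.$$
Its integral against $f$ is therefore known from the samples, provided the constant in the theorem is large enough.

On a complex disc of radius $c\Delta_Q(x)$ about a real point $x$, we have $|F_Q|\asymp\Delta_Q(x)^2$. On this disc,
$$|(\log F_Q)''|\le C\Delta_Q(x)^{-2},\qquad|\vartheta_Q'|=2\pi|Q|/|F_Q|\le C/h(x).$$
Summing over the intervals of level $l$ and their ancestors gives $\sum_Q\Delta_Q(x)^{-2}\le Ct/h(x)^2$.

Let $x_I$ be the left endpoint of a cell $I$, and let $\lambda+Hx$ be the tangent to $\log W$ there. Since $\varrho^2Lt=n$,
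$$W=e^{\lambda+Hx}W_I,\qquad|W_I^{\pm1}|\le C^n\quad\text{on the disc }|x-x_I|\le64|I|.\tag{5.1}$$
We need no bound on $H$.

The *window* of $I$ is the closed interval $|x-x_I|\le32|I|$. Put $y=(x-x_I)/(32|I|)$ and define
$$\varphi_{I,j}=W_I^{-1}G(y)y^j\mathbf 1_{|y|\le1},\qquad A_Iw=\Big(\int wW\varphi_{I,j}\Big)_{0\le j<n}.$$

Let $[w]_{I,s}$ be the supremum of $|\int wW\varphi|$ over all $|I|$-smooth $\varphi$ supported within $s|I|$ of $I$. The expression $[w]=\max_I[w]_{I,1}$ is a norm. Smoothing the cell indicators at their endpoints gives a partition of unity adapted to it. Hence
$$|A_Iw|\le C^n[w]\quad\text{for all }w,\qquad[w]_{I,20}\le C^n|A_Iw|\quad\text{for }w\in f+\mathcal V.\tag{5.2}$$
The second inequality is Corollary 3.4 together with (5.1). Indeed, after the window is split into $64$ equal intervals, $w$ is a sum of at most $128(r+1)$ atoms there.

**Lemma 5.1.** *One can construct linear maps $\tilde A_I$, depending on $w$ only through $P_Mw$, such that*
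$$|\tilde A_Iw-A_Iw|\le\varepsilon[w]\quad\text{for all }w,\qquad\varepsilon=C^nZ^{4-n}.$$

*Proof.* We first record how derivative bounds behave under a change of variable. Suppose that $|\varphi^{(s)}|\le(n/\sigma)^s$ up to some order at most $2n$. Let $\vartheta$ be analytic, and real on the real line, with $|\vartheta'|\le C\sigma/\sigma'$ on a disc of radius $\sigma'$ about $x$. Then $|(\varphi\circ\vartheta)^{(s)}(x)|\le C^n(n/\sigma')^s$ up to the same order. This follows by replacing $\varphi$ with its Taylor polynomial and applying Cauchy's estimates.

Since $\mathcal T$ is closed under ancestors, some $Q\in\mathcal T$ satisfies $|Q|\asymp\Delta_Q(x_I)\asymp h(x_I)$. Near $\vartheta_Q(x_I)$, the inverse of $\vartheta_Q$ is analytic on a disc of fixed radius, with derivative at most $Ch(x_I)$. As a function of $\vartheta_Q$, the function $\varphi_{I,j}$ therefore has derivatives bounded by $C^n(n/\varrho)^s$ for $s\le2n-1$.

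Let $R_{I,j}$ be its trigonometric interpolant of degree $L$ at equispaced values of $\vartheta_Q$. For $s\le n$, the error has $s$-th derivative at most
$$C^n(n/\varrho)^{2n-1}\sum_{|\nu|>L}|\nu|^{s-2n+1}\le C^nLZ^{1-n}(n/\varrho)^s.$$
In the variable $x$, this becomes $C^nLZ^{1-n}(n/|I'|)^s$ on every cell $I'$.

Define $\tilde A_Iw=(\int wWR_{I,j})_j$. Apply the partition of unity to the error. There are at most $ZC^n$ cells and $L\le Z^2C^n$, which gives the stated bound. □

**Lemma 5.2.** *If $v\in\mathcal V$ and $\varphi$ is $|I|$-smooth, then $|\int_IvW\varphi|\le C^n[v]_{I,2}$.*

*Proof.* Let $b$ be an endpoint of $I$. Let $I^*$ be the cell adjacent to $b$ on the side towards which $e^{Hx}$ increases, choosing either side if $H=0$. Let $b'$ be the point one quarter of the way along $I^*$ from $b$. We claim that
$$\int_{[b,b']}|v|W\le C^n[v]_{I,2},\tag{5.3}$$
where $[b,b']$ denotes the segment between these points.

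We may assume that $v\ne0$ on $I^*$. Restrict $\bar v/\|v\|_{L^\infty(I^*)}$ to the part of $I^*$ between $5/8$ and $7/8$ of the way from $b$. Smooth it at a small fixed relative width to obtain $\zeta$, supported in the far half of $I^*$. By (3.1) and the finite dimension of $E$,
$$\Big|\int v\zeta\Big|\ge c|I^*|\,\|v\|_{L^\infty(I^*)}.$$
The function $\zeta e^{-H(x-b')}/W_I$ is $C^n$ times an $|I|$-smooth function, because
$$(1+|H||I^*|/n)^ne^{-|H||I^*|/4}\le4^n.$$
Testing $vW$ against it gives $|I^*|\|v\|_{L^\infty(I^*)}e^{\lambda+Hb'}\le C^n[v]_{I,2}$. This proves (5.3).

Replace each jump of $\mathbf 1_I$ by a smooth transition on the corresponding segment $[b,b']$. The resulting integral is at most $C^n[v]_{I,2}$ by definition, and (5.3) bounds the change. □

### 5.2 The algorithm

Repeat the following steps.

1. Find $g\in\mathcal V$ minimizing $\sum_I|\tilde A_I(f-g)|^2$, and put $u=f-g$. If the minimum is zero, output $g$.
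2. For every cell, compute $\delta_I=\operatorname{dist}(\tilde A_Iu,A_I\mathcal V)$.
3. Add a cell with the largest $\delta_I$, and its ancestors, to $\mathcal T$.

*Proof of Theorem 2.5.* For large $Z$, (5.2) and Lemma 5.1 give
$$C^{-n}[w]\le\max_I|\tilde A_Iw|\le C^n[w]\qquad(w\in f+\mathcal V).$$
Thus any output equals $f$. By the least-squares property and the bound on the number of cells,
$$[u]\le C^nZ[u-v]\qquad(v\in\mathcal V).\tag{5.4}$$

Suppose that $u\ne0$. We claim that the window of the selected cell contains a breakpoint lying in the interior of some cell.

If it does not, $u$ agrees on that window with an element of $\mathcal V$. The largest $\delta_I$ is then at most $\varepsilon[u]$. For every cell $I$ we can therefore choose $v_I\in\mathcal V$ with $|A_I(u-v_I)|\le2\varepsilon[u]$. By (5.2),
$$[u-v_I]_{I,20}\le C^n\varepsilon[u].$$

Put $v=\sum_Iv_I\mathbf 1_I\in\mathcal V$. Within distance $|I|$ of a cell $I$,
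$$u-v=(u-v_I)+\sum_{I'}(v_I-v_{I'})\mathbf 1_{I'},$$
where the sum is over a bounded number of nearby cells. For each of them, $[v_I-v_{I'}]_{I',2}\le C^n\varepsilon[u]$. Lemma 5.2 now gives $[u-v]\le C^n\varepsilon[u]$.

With (5.4), this yields $1\le C^nZ^{5-n}\le C^nZ^{-n/2}$. Fixing $Z$ sufficiently large gives a contradiction and proves the claim.

Breakpoints belong to $2^{-J}\mathbb Z$, so a cell with a breakpoint in its interior has length at least $2^{1-J}$. The selected cell therefore has length at least $2^{-J}$, and (I) is preserved. The selected cell was not already in $\mathcal T$, since its length is smaller than $h$ on it. By (I), the algorithm stops after at most $2^lt$ refinements.

Finally, $n$, $L$, $|\mathcal T|$ and the number of cells are polynomial in $M$. Each round consists of trigonometric interpolation, polynomial multiplication and linear least squares of polynomial size. The total cost is $M^C$. □

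## 6 Concluding remarks

For locally sparse wavelet expansions, the cost of resolving detail beyond the sampled band is controlled by the super-resolution factor and the local number of active wavelets. No smoothness of the wavelet is required. The upper bounds use only that the atoms come from a finite-dimensional space of bounded functions on which the two dyadic zooms are invertible.

Our constants are not explicit, and the exponent in Corollary 2.3 is determined only up to a constant factor. The algorithms are one-dimensional. We have not shown that one algorithm can be polynomial in $r$, attain the noise bound, and work at the bandwidth $Cr2^l$.
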